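\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\WDE}{\operatorname{WDE}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pto}{\stackrel{p}{\to}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{assu}{Assumption}
\theoremstyle{remark}
\newtheorem{rema}{Remark}

\begin{document}

\title{A Short Proof of the Limit Theorems for\\ Experiments Under Stochastic Congestion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Johari, Kuang and Wager proved central limit theorems for three estimators of a
policy gradient from switchback experiments in a queue, and showed that their weighted
direct effect estimator is the most accurate of the three. We give a short proof of
these results, and of their counterpart for user-level randomization, under the original
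assumptions. We drive the queue with independent Poisson clocks and use the fact that
upward and downward crossings of a level alternate. Beyond basic facts about Poisson
processes, the only probabilistic tool is Kolmogorov's maximal inequality. The argument
treats the three estimators together and explains their ranking: all three carry the same
arrival noise, and only the weighted direct effect estimator is free of service noise.
\end{abstract}

\section{Introduction}

When a service provider tests a new price on customers who share a queue, the customers
are not separate experimental units. Someone who joins at a discount lengthens the line
seen by the next arrival, who may then decide to leave. A common remedy is the switchback
experiment, in which the whole system moves back and forth between two prices and the
resulting throughputs are compared.

\citet{li} showed that this comparison wastes information. For a single-server queue with
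state-dependent arrival rates, they derived the limiting distributions of three estimators
of the derivative of throughput with respect to price. They found that the weighted direct
effect (WDE) estimator, which makes the most use of the queueing model, has the smallest
variance. The variances are related in a simple way, one being exactly twice another, yet
the derivation runs to ten propositions and thirteen lemmas. It obtains normality from
regeneration cycles, and then identifies the variances through uniformization, spectral
bounds, fourth-moment expansions and an explicit group inverse of the generator.

The purpose of this paper is to give a short proof that needs none of these tools and
shows where the relations among the variances come from.

\subsection{Overview of Main Results}

We reprove the main result of \citet{li}: the three central limit theorems for interval
and regenerative switchbacks, together with the variance comparison (their Theorems~2--5).
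The same argument gives their formula for the gradient, their variance estimators and their
limit theorem for user-level randomization (Theorems~1, 6 and~7). This covers their
stationary theory. We do not revisit the non-stationary consistency results that they
deduce from it.

The proof rests on two observations. First, we may give each type of transition, at each
price, its own Poisson clock. The fluctuations of the transition counts around their
cumulative rates are then asymptotically independent, simply because the clocks are
independent. Second, the queue moves from $k-1$ to $k$ almost exactly as often as it moves
back. Hence the observed occupation times satisfy the detailed balance equations up to the
noise of the clocks, and one summation by parts solves these equations. No ergodic theorem,
mixing bound, or limit theorem for Markov chains or martingales is used, and no covariance
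has to be computed.

We obtain two additions along the way. The limit theorem holds jointly for the three
estimators, and the WDE estimator needs no lower bound on the length of the switchback
intervals.

\subsection{Literature Review}

\paragraph{Experiments with Temporal Interference}
The model, the estimators and the variance formulae below are all due to \citet{li}, and
theirs is the only earlier proof of the limit theorems that we know. General treatments of
switchbacks include \citet{bojinov} and \citet{hu}. The closest other result is that of
\citet{glynn}, who prove a central limit theorem for the maximum likelihood estimator in
adaptive experiments on two fixed discrete-time chains, using Poisson's equation and a
martingale central limit theorem. Their limit is also a weighted sum of independent
Gaussians indexed by state and treatment. Their theorem does not address shrinking
perturbations or the three estimators considered here.

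\paragraph{Queueing and Markov Chains}
Each ingredient of our proof is classical; the contribution is to see that together they
suffice. The construction of a jump process from time-changed Poisson processes is that of
\citet{kurtz}. \citet{billingsley} proves asymptotic normality of transition counts in
discrete time by the analogous device of giving each state its own independent sequence of
moves. Lemma~\ref{lem:time} is the argument of \citet{anscombe} and \citet{renyi} for
randomly indexed sums. Balancing crossings along a sample path underlies the conservation
methods of \citet{krakowski} and the operational analysis of \citet{denning}.
Lemma~\ref{lem:balance} is a dual form of the explicit solution of Poisson's equation for
birth--death chains; see \citet{whitt} for the resulting variances of time averages. At a
fixed price, the variance rate of the throughput was found by \citet{nazarathy} using
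Markovian arrival processes, and generalized by \citet{daley} using regeneration and an
explicit matrix inverse.

\section{The Queueing Model}
\label{sec:model}

We keep the setting and notation of \citet{li}. When the price is $p$ and the queue length
is $k$, customers join at rate $\lambda_k(p)$ and, if $k\geq1$, depart at rate $\mu>0$.

\begin{assu}[Finite capacity]
\label{as:K}
There is an integer $K\geq 1$ with $K=\min\{k:\lambda_k(p)=0\}$ at every price $p$.
\end{assu}

The queue length lives on $\{0,\dots,K\}$, and its initial distribution is arbitrary. We
omit the argument $p$ when no confusion can arise. The stationary distribution $\pi$ is the
probability vector determined by detailed balance,
\begin{equation}
\label{eq:db}
\mu\pi_k=\lambda_{k-1}\pi_{k-1},\qquad 1\leq k\leq K.
\end{equation}
Throughout, $\sum_k$ means $\sum_{k=1}^K$, and we write
\[
S_k=\sum_{j=k}^K\pi_j,\qquad w_k=\frac{\pi_0S_k}{\pi_k}.
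\]

\subsection{Representations of the policy gradient}

The throughput is $V(p)=\sum_k\lambda_{k-1}\pi_{k-1}$, which equals $\mu(1-\pi_0)$
by~\eqref{eq:db}. The estimand is $V'(p)$. For differentiable rates,
\begin{equation}
\label{eq:grad}
V'(p)=-\mu\pi_0'=\sum_k w_k\pi_{k-1}\lambda_{k-1}'
=\mu\pi_0\sum_k S_k\frac{\lambda'_{k-1}}{\lambda_{k-1}},
\end{equation}
as we verify after Lemma~\ref{lem:balance}.

\subsection{Designs and plug-in estimators}

An experiment runs on $[0,T]$ and has two arms $a\in\{+,-\}$, with prices $p+a\zeta$.
Independent fair coins select the arm. In an \emph{interval switchback}, a coin is tossed at
each of the times $0,l,2l,\dots$. In a \emph{regenerative switchback}, a coin is tossed at
the start of each visit to a fixed state $r$, and either arm may be used before the first
visit. A jump of the queue is credited to the arm in force just before it.

Let $T_{k,a}$ be the time spent in state $k$ under arm $a$, and let $N_{k,a}$ be the number
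of jumps from $k$ to $k+1$ under arm $a$. A missing index has been summed out, as in $T_k$,
$T_a$ and $N_a$. Put $\hat\pi_k=T_k/T$, $\hat S_k=\sum_{j\geq k}\hat\pi_j$ and
$\hat\lambda_k^a=N_{k,a}/T_{k,a}$. The model-free, idle-time-based and WDE estimators are
\begin{gather}
\hat\tau_{\bar\lambda}=\frac1{2\zeta}\left(\frac{N_+}{T_+}-\frac{N_-}{T_-}\right),
\qquad
\hat\tau_{\pi_0}=-\frac{\mu}{2\zeta}\left(\frac{T_{0,+}}{T_+}-\frac{T_{0,-}}{T_-}\right),
\notag\\
\hat\tau_{\WDE}=\frac{\mu\hat\pi_0}{\zeta}\sum_k\hat S_k\,
\frac{\hat\lambda^+_{k-1}-\hat\lambda^-_{k-1}}{\hat\lambda^+_{k-1}+\hat\lambda^-_{k-1}}.
\label{eq:wde}
\end{gather}
They may be given any value when a denominator vanishes; the proofs show that this event
has probability tending to zero.

\section{Asymptotic Behavior of the Estimators}

We let $T\to\infty$, with $\zeta=\zeta_T$ and $l=l_T$, under the remaining assumptions of
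\citet{li}.

\begin{assu}[Size of the perturbation]
\label{as:zeta}
$\sqrt T\zeta\to\infty$ and $\sqrt T\zeta^2\to0$.
\end{assu}

\begin{assu}[Regularity of the rates]
\label{as:smooth}
For $k<K$, the function $\lambda_k(\cdot)$ is bounded, is bounded away from zero, and has a
bounded second derivative.
\end{assu}

\begin{assu}[Length of the intervals]
\label{as:l}
In an interval switchback, $l/T\to0$ and $l/\sqrt T\to\infty$.
\end{assu}

\begin{theo}[Central limit theorem]
\label{th:clt}
Let Assumptions~\ref{as:K}--\ref{as:l} hold, and consider either switchback design. There
are random variables $Y_1,\dots,Y_K,Z_1,\dots,Z_K$, depending on $T$, that converge jointly
in law to independent centered Gaussians, with variance $\mu\pi_k$ for both $Y_k$ and $Z_k$,
such that
\begin{align}
\sqrt T\zeta\,\big(\hat\tau_{\bar\lambda}-V'(p)\big)
 &=\sum_k w_kY_k+\sum_k(1-w_k)Z_k+o_p(1),\label{eq:e1}\\
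\sqrt T\zeta\,\big(\hat\tau_{\pi_0}-V'(p)\big)
 &=\sum_k w_kY_k-\sum_k w_kZ_k+o_p(1),\label{eq:e2}\\
\sqrt T\zeta\,\big(\hat\tau_{\WDE}-V'(p)\big)
 &=\sum_k w_kY_k+o_p(1).\label{eq:e3}
\end{align}
In particular, the left-hand sides converge in law to centered Gaussians with variances
\begin{gather}
\sigma^2_{\bar\lambda}=\mu(1-\pi_0)+2\mu\pi_0\left(\sum_{k=1}^{K-1}\frac{S_kS_{k+1}}{\pi_k}
-(1-\pi_0)\sum_k\frac{S_k^2}{\pi_k}\right),\label{eq:v1}\\
\sigma^2_{\pi_0}=2\mu\pi_0^2\sum_k\frac{S_k^2}{\pi_k},
\qquad
\sigma^2_{\WDE}=\mu\pi_0^2\sum_k\frac{S_k^2}{\pi_k}.\label{eq:v2}
\end{gather}
\end{theo}

Here $Y_k$ is the noise in the arrivals that take the queue from $k-1$ to $k$, and $Z_k$ is
the noise in the services that take it back. The ranking of the estimators can be read off
from \eqref{eq:e1}--\eqref{eq:e3}. As in \citet{li}, we state it for $K=\infty$ as well, in
which case it is a statement about the formulae \eqref{eq:v1}--\eqref{eq:v2} whenever these
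are defined, that is, whenever $\pi$ exists and the series converge.

\begin{theo}[Variance comparison]
\label{th:var}
For $1\leq K\leq\infty$, we have $\sigma^2_{\pi_0}=2\sigma^2_{\WDE}$ and
$\sigma^2_{\bar\lambda}\geq\sigma^2_{\WDE}$. The inequality is an equality exactly when
$\lambda_k(p)=\lambda_0(p)$ for all $k\geq0$, the case of an $M/M/1$ queue.
\end{theo}

\begin{rema}[Variance estimators]
The variances are continuous functions of $\pi$, and $\hat\pi\pto\pi$ by \eqref{eq:occ}
below. Substituting $\hat\pi$ for $\pi$ in \eqref{eq:v1}--\eqref{eq:v2} thus gives consistent
variance estimators, and hence asymptotically valid Gaussian confidence intervals.
\end{rema}

\section{User-Level Randomization and Short Intervals}

In a \emph{user-level experiment}, a fair coin is tossed for each prospective customer. In
state $k$, customers therefore join under arm $a$ at rate $\lambda_k(p+a\zeta)/2$, and
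$N_{k,a}$ counts these customers. The WDE estimator is \eqref{eq:wde} with the convention
$T_{k,a}=T_k/2$.

\begin{theo}
\label{th:user}
Under Assumptions~\ref{as:K}--\ref{as:smooth},
\[
\sqrt T\zeta\,\big(\hat\tau_{\WDE}-V'(p)\big)\Rightarrow\mathcal N\big(0,\sigma^2_{\WDE}\big)
\]
holds {\upshape(a)} in the user-level experiment, and {\upshape(b)} in any interval
switchback with $l/T\to0$.
\end{theo}

Part~(a) is Theorem~7 of \citet{li}. Part~(b) makes rigorous their informal argument that
the WDE estimator should tolerate short intervals. It is not needed for any other result in
this paper.

\section{Implications for Practice}

The joint limit shows that nothing is gained by averaging the three estimators. Any fixed
combination of them with weights summing to one has the error of the WDE estimator plus an
asymptotically independent term in the $Z_k$, so its asymptotic variance is at least
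$\sigma^2_{\WDE}$. Theorem~\ref{th:user} shows that, in this stationary model, an
experimenter who uses the WDE estimator attains this variance for every interval length
$l=o(T)$.

\section{Proofs of Theorems \ref{th:clt}--\ref{th:user}}

\subsection{Notation and two lemmas}

A superscript $a$, as in $\lambda_k^a$ or $V^a$, denotes evaluation at the price $p+a\zeta$.
By \eqref{eq:db}, the quantities $\pi_k$, $w_k$ and $V$ are rational functions of the rates
with positive denominators, so they are twice differentiable in the price. If $f$ is any of
these or one of the rates, Taylor's theorem and Assumption~\ref{as:zeta} give
\begin{equation}
\label{eq:taylor}
f^a=f+a\zeta f'+O(\zeta^2),\qquad \zeta^2=o(T^{-1/2}),\qquad T^{-1/2}=o(\zeta).
\end{equation}

The first lemma solves the detailed balance equations when they hold with errors.

\begin{lemm}[Approximate balance]
\label{lem:balance}
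Fix any price. For real numbers $x_0,\dots,x_K$ with sum $s$, let
$g_k=\mu x_k-\lambda_{k-1}x_{k-1}$. Then
\[
\text{\upshape(a)}\quad \mu(\pi_0s-x_0)=\sum_k w_kg_k,
\qquad\quad
\text{\upshape(b)}\quad \max_{0\leq j\leq K}|x_j-\pi_js|\leq\sum_k\frac{|g_k|}{\mu\pi_k}.
\]
\end{lemm}

\begin{proof}
Let $y_j=x_j/\pi_j$. Then $y_k-y_{k-1}=g_k/(\mu\pi_k)$ by \eqref{eq:db}, and
$s=\sum_{j=0}^K\pi_jy_j$ is a weighted average of the $y_j$. Hence
$|y_j-s|\leq\sum_k|y_k-y_{k-1}|$, which gives~(b). Also
$s-y_0=\sum_{j=0}^K\pi_j(y_j-y_0)=\sum_kS_k(y_k-y_{k-1})$, and multiplying by $\mu\pi_0$
gives~(a).
\end{proof}

For $x_k=\pi_k'$ we have $s=0$ and, by differentiating \eqref{eq:db},
$g_k=\pi_{k-1}\lambda'_{k-1}$. Part~(a) and \eqref{eq:db} then give~\eqref{eq:grad}.

\begin{lemm}[Random times]
\label{lem:time}
Let $M(t)=P(t)-t$ for a unit-rate Poisson process $P$, or let $M(t)$ be a simple symmetric
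random walk after $\lfloor t\rfloor$ steps. Let $\Lambda_T\geq0$ be random variables that may
depend on $M$ in any way.
\begin{enumerate}
\item[\upshape(a)] If $\Lambda_T=O_p(T)$, then $M(\Lambda_T)=O_p(\sqrt T)$.
\item[\upshape(b)] If $\Lambda_T/T\pto c$ for a constant $c>0$, then
$M(\Lambda_T)=M(cT)+o_p(\sqrt T)$.
\end{enumerate}
\end{lemm}

\begin{proof}
The process $M$ is right-continuous with independent centered increments, so Kolmogorov's
maximal inequality gives
$\PP\big(\sup_{0\leq u\leq h}|M(t+u)-M(t)|>x\big)\leq(h+1)/x^2$.
We apply this on $[0,CT]$ and, for $0<\delta<c$, on $[(c-\delta)T,(c+\delta)T]$:
\begin{align*}
\PP\big(|M(\Lambda_T)|>C\sqrt T\big)&\leq\PP(\Lambda_T>CT)+\frac{CT+1}{C^2T},\\
\PP\big(|M(\Lambda_T)-M(cT)|>2\epsilon\sqrt T\big)
&\leq\PP(|\Lambda_T-cT|>\delta T)+\frac{2\delta T+1}{\epsilon^2T}.
\end{align*}
Let $T\to\infty$, and then let $C\to\infty$ and $\delta\to0$.
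\end{proof}

\subsection{Proof of Theorem \ref{th:clt}}

\paragraph{Step 1: Clocks.}
Take $4K$ independent unit-rate Poisson processes $P^\uparrow_{k,a}$ and
$P^\downarrow_{k,a}$, for $1\leq k\leq K$ and $a=\pm$, independent of the coins and the
initial condition. While arm $a$ is in force, run $P^\uparrow_{k,a}$ at speed
$\lambda^a_{k-1}$ if the queue is in state $k-1$, and run $P^\downarrow_{k,a}$ at speed $\mu$
if it is in state $k$. All other clocks are paused. The queue moves up or down when a clock
with the corresponding arrow rings. By memorylessness, after each jump or coin toss the
residual times of all the clocks are again independent standard exponentials, independent of
the past. So this process has the law of the experiment in Section~\ref{sec:model}.

Let $D_{k,a}$ be the number of jumps from $k$ to $k-1$ under arm $a$. By construction,
\begin{equation}
\label{eq:clock}
\begin{aligned}
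N_{k-1,a}&=P^\uparrow_{k,a}(\lambda^a_{k-1}T_{k-1,a})=\lambda^a_{k-1}T_{k-1,a}+\xi_{k,a},\\
D_{k,a}&=P^\downarrow_{k,a}(\mu T_{k,a})=\mu T_{k,a}+\eta_{k,a},
\end{aligned}
\end{equation}
where the last equalities define $\xi_{k,a}$ and $\eta_{k,a}$. Both are $O_p(\sqrt T)$ by
Lemma~\ref{lem:time}(a).

\paragraph{Step 2: Crossings.}
Jumps from $k-1$ to $k$ alternate with jumps from $k$ to $k-1$. On any time interval their
numbers therefore differ by at most one, and they are equal if the interval begins and ends
in the same state. In an interval switchback this gives
$|N_{k-1,a}-D_{k,a}|\leq\lceil T/l\rceil$. In a regenerative switchback it gives
$|N_{k-1,a}-D_{k,a}|\leq2$, since only the stretches before the first toss and after the last
toss can contribute. In both cases $N_{k-1,a}-D_{k,a}=o(\sqrt T)$, so by \eqref{eq:clock},
\begin{equation}
\label{eq:key}
\mu T_{k,a}-\lambda^a_{k-1}T_{k-1,a}=\xi_{k,a}-\eta_{k,a}+o(\sqrt T).
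\end{equation}
Apply Lemma~\ref{lem:balance} at the price $p+a\zeta$ to $x_k=T_{k,a}$. Using
$V^a=\mu(1-\pi_0^a)$ and \eqref{eq:taylor}, its two parts give
\begin{gather}
\mu(T_a-T_{0,a})=V^aT_a+\sum_k w_k(\xi_{k,a}-\eta_{k,a})+o_p(\sqrt T),\label{eq:busy}\\
T_{k,a}=\pi_k^aT_a+O_p(\sqrt T)=\pi_kT_a+O_p(T\zeta),\qquad 0\leq k\leq K.\label{eq:rough}
\end{gather}

\paragraph{Step 3: The Gaussian limit.}
We first check that $T_+-T_-=o_p(T)$. In an interval switchback, this difference is a sum of
interval lengths with independent fair signs, so its mean square is at most $lT=o(T^2)$. In a
regenerative switchback, let $E_a$ be the number of jumps out of state $r$ under arm $a$. By
\eqref{eq:clock} and \eqref{eq:rough}, $E_a=\gamma T_a+o_p(T)$, where
$\gamma=\pi_r(\lambda_r+\mu\mathbf 1\{r>0\})>0$. The arm of the $j$th jump out of $r$ is
chosen by the $j$th coin, so $E_+-E_-$ is a simple symmetric random walk after
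$E_++E_-=O_p(T)$ steps. It is $O_p(\sqrt T)$ by Lemma~\ref{lem:time}(a), and again
$T_+-T_-=o_p(T)$.

Thus $T_a/T\pto1/2$, and \eqref{eq:rough} yields
\begin{equation}
\label{eq:occ}
\hat\pi_k=\pi_k+O_p(\zeta),\qquad T_{k,a}/T\pto\pi_k/2,\qquad 0\leq k\leq K.
\end{equation}
By \eqref{eq:occ} and \eqref{eq:db}, both clocks in \eqref{eq:clock} are read at a time
$\mu\pi_kT/2+o_p(T)$. Lemma~\ref{lem:time}(b) shows that, up to $o_p(\sqrt T)$, the variables
$\xi_{k,a}$ and $\eta_{k,a}$ equal the centered readings of their clocks at the deterministic
time $\mu\pi_kT/2$. These readings are $4K$ independent centered Poisson variables. By the
central limit theorem for the Poisson distribution,
\[
Y_k=\frac{\xi_{k,+}-\xi_{k,-}}{\sqrt T},\qquad Z_k=\frac{\eta_{k,+}-\eta_{k,-}}{\sqrt T}
\]
have the joint limit stated in the theorem.

\paragraph{Step 4: The estimators.}
Divide \eqref{eq:busy} by $T_a=T/2+o_p(T)$, take the difference between the two arms, and
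multiply by $\sqrt T/2$. Since $V^+-V^-=2\zeta V'(p)+o(T^{-1/2})$, the result is
\eqref{eq:e2}. Next, the crossing bound and \eqref{eq:clock} give
\[
N_a=\sum_kD_{k,a}+o(\sqrt T)=\mu(T_a-T_{0,a})+\sum_k\eta_{k,a}+o(\sqrt T).
\]
The same three operations turn this into
$\sqrt T\zeta(\hat\tau_{\bar\lambda}-\hat\tau_{\pi_0})=\sum_kZ_k+o_p(1)$, which proves
\eqref{eq:e1}.

For the WDE estimator, \eqref{eq:clock} says that
$\hat\lambda^a_{k-1}=\lambda^a_{k-1}+\xi_{k,a}/T_{k-1,a}$. By \eqref{eq:taylor},
\eqref{eq:occ} and \eqref{eq:db},
\begin{align*}
\hat\lambda^+_{k-1}-\hat\lambda^-_{k-1}
&=2\zeta\lambda'_{k-1}+\frac{2Y_k}{\pi_{k-1}\sqrt T}+o_p(T^{-1/2}),\\
\frac{\mu\hat\pi_0\hat S_k}{\hat\lambda^+_{k-1}+\hat\lambda^-_{k-1}}
&=\frac{\mu\pi_0S_k}{2\lambda_{k-1}}+O_p(\zeta)=\frac{w_k\pi_{k-1}}2+O_p(\zeta).
\end{align*}
Multiply these two lines and sum over $k$. The first line is $O_p(\zeta)$, so the error in
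the second contributes $O_p(\zeta^2)=o_p(T^{-1/2})$. We obtain
\[
\zeta\hat\tau_{\WDE}=\zeta\sum_kw_k\pi_{k-1}\lambda'_{k-1}
+\frac1{\sqrt T}\sum_kw_kY_k+o_p(T^{-1/2}),
\]
which is \eqref{eq:e3} by \eqref{eq:grad}.

The limiting variances in \eqref{eq:e2} and \eqref{eq:e3} are $2\mu\sum_k\pi_kw_k^2$ and
$\mu\sum_k\pi_kw_k^2$, as claimed in \eqref{eq:v2}. Substituting $S_{k+1}=S_k-\pi_k$ in
\eqref{eq:v1}, whose first sum may run up to $K$ because $S_{K+1}=0$, gives
\begin{equation}
\label{eq:squares}
\sigma^2_{\bar\lambda}
=\mu\sum_k\left(\pi_k-2\pi_0S_k+\frac{2\pi_0^2S_k^2}{\pi_k}\right)
=\mu\sum_k\pi_kw_k^2+\mu\sum_k\pi_k(1-w_k)^2,
\end{equation}
and this is the limiting variance in \eqref{eq:e1}.\qed

\subsection{Proof of Theorem \ref{th:var}}

The first claim is immediate from \eqref{eq:v2}. The identity \eqref{eq:squares} is
algebraic and holds also for $K=\infty$. It gives
$\sigma^2_{\bar\lambda}-\sigma^2_{\WDE}=\mu\sum_k\pi_k(1-w_k)^2\geq0$. (This sum of squares
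is the one found by \citet{li}; Theorem~\ref{th:clt} identifies it as the variance of the
service noise.) Equality means that $w_k=1$ for all $k\geq1$. For finite $K$ this fails,
since $w_K=\pi_0<1$, and the rates are not constant, since $\lambda_K=0$. For $K=\infty$ it
says that $S_{k+1}=(1-\pi_0)S_k$ for $k\geq1$, a relation that always holds for $k=0$. So
equality holds exactly when $\pi$ is geometric, that is, when
$\lambda_k=\mu\pi_{k+1}/\pi_k$ does not depend on $k$.\qed

\subsection{Proof of Theorem \ref{th:user}}

The Gaussian limit of the $Y_k$ and the expansion \eqref{eq:e3} used the design only through
\eqref{eq:clock} and \eqref{eq:occ}, so it suffices to verify these two displays.

\paragraph{User-level experiment.}
Run the clocks of both arms simultaneously at half speed, and credit each jump to the arm
whose clock rang. This produces the user-level experiment, and \eqref{eq:clock} holds with
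$T_{k,a}=T_k/2$. Counting crossings on all of $[0,T]$ gives
$|\sum_a(N_{k-1,a}-D_{k,a})|\leq1$. Hence, by \eqref{eq:clock} and \eqref{eq:taylor},
\begin{equation}
\label{eq:pooled}
\mu T_k-\lambda_{k-1}T_{k-1}=O_p(\sqrt T)+O(T\zeta)=O_p(T\zeta).
\end{equation}
Lemma~\ref{lem:balance}(b) gives $\hat\pi_k=\pi_k+O_p(\zeta)$, and \eqref{eq:occ} follows.

\paragraph{Intervals of any length.}
Here \eqref{eq:clock} holds as in Step~1, and the derivation of \eqref{eq:pooled} is
unchanged, so $\hat\pi_k=\pi_k+O_p(\zeta)$. It remains to show that
$T_{k,+}-T_{k,-}=o_p(T)$. By passing to subsequences, we may assume that either $l\to\infty$
or $l$ is bounded.

If $l\to\infty$, then \eqref{eq:key} holds with remainder $o(T)$. Lemma~\ref{lem:balance}(b)
gives $T_{k,a}=\pi_kT_a+o_p(T)$, and $T_+-T_-=o_p(T)$ as in Step~3.

If $l$ is bounded, write $T_{k,+}-T_{k,-}=\sum_j\varepsilon_jH_j$, where $\varepsilon_j=\pm1$
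is the $j$th coin and $H_j\in[0,l]$ is the time spent in state $k$ during the $j$th interval.
Given the history before that coin is tossed, couple the queues under the two prices so that
they move together until a customer joins only one of them. This occurs at rate at most
$\max_i|\lambda_i^+-\lambda_i^-|=O(\zeta)$, so the queues separate during the interval with
probability $O(\zeta l)$. The conditional mean of $\varepsilon_jH_j$ is therefore
$O(\zeta l^2)$, uniformly in $j$ and the history. Over the $\lceil T/l\rceil$ intervals these
means add up to $O(\zeta lT)=o(T)$. The conditionally centered terms are uncorrelated, with
total variance $O(lT)=o(T^2)$. Hence $T_{k,+}-T_{k,-}=o_p(T)$.\qed

\end{document}
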